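# Worst-Case Analysis of Sorted Deferred Acceptance in Markets with Siblings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorted Deferred Acceptance (SDA) and its extension ESDA look for a stable matching by inserting the $k$ families with siblings one at a time. When one such family evicts another, they change the insertion order and restart. Sun, Yokoyama and Yokoo prove that ESDA terminates by observing that there are only $k!$ orders.

We show that this bound is attained exactly for every $k\ge3$, in markets with $O(k)$ children. This holds for three-child families under identical priorities, and for two-child families together with only children under daycare-specific priorities. We also show that deciding whether either algorithm succeeds is PSPACE-complete, even with two-child families, unit quotas, identical priorities, lists of length at most three, and a stable matching supplied with the input.

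When priorities are identical and also rank siblings consecutively, both algorithms always succeed. Even then, under worst-case preferences and initial order, the number of orders tried lies between $2^{(k-1)/3}$ and $2^k-k$.

## 1 Introduction

Deferred acceptance finds a stable matching in polynomial time when applicants act alone [Gale and Shapley, 1962]. Once couples or siblings submit joint preferences, a stable matching may not exist, and deciding whether it does is NP-complete [Ronn, 1990]. Market designers therefore turn to heuristics that are allowed to give up.

One such heuristic is the SDA algorithm of Ashlagi et al. [2014]. Sun et al. [2025] adapt it to daycare markets in which siblings may pass seats to one another. Their algorithm, ESDA, is the basis of their existence theorem for random markets with similar priorities, and it runs much faster than constraint programming in their experiments. For arbitrary instances, their Theorem 2 guarantees only that it stops in finite time. They remark that it might have to examine every order of the families, but give no instance on which it is slow.

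One could hope for a much better guarantee. A restart moves a single family, that move is dictated by a market of polynomial size, and the algorithm stops at the first repeated order. Similar priorities should help further. This paper determines how far the guarantee can be improved. Throughout, $k$ is the number of families with siblings.

First, the bound $k!$ cannot be lowered even by one (Theorem 1). For every $k\ge3$ we construct markets with $O(k)$ children in which ESDA tries all $k!$ orders and succeeds on the last. One has three-child families and identical priorities. The other has two-child families, only children and daycare-specific priorities, so it also settles the worst case of SDA for couples.

Second, predicting whether ESDA succeeds is PSPACE-complete, even for two-child families with short lists and identical priorities (Theorem 2). Unless NP = PSPACE, this is harder than deciding whether a stable matching exists. The hardness persists when the initial order is uniformly random.

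Third, we consider identical priorities that rank siblings consecutively, which is the noiseless case of the priority model of Sun et al. Here ESDA always succeeds, but its worst-case number of restarts is $2^{\Theta(k)}$ (Theorem 3). The lower bound survives Mallows noise of the size that they allow.

All our lower bounds use constructed preferences, so they do not contradict the probabilistic results of Sun et al. In their random market, we show that the expected number of restarts is at most linear outside an event of vanishing probability (Proposition 1).

## 2 Related Work

Kojima et al. [2013] insert couples in one fixed order and give up at a conflict between couples. Ashlagi et al. [2014] introduce restarts and show that SDA runs in nearly linear time in their random markets, using an acyclic graph of possible evictions. We know of no earlier superpolynomial lower bound for SDA or ESDA.

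Existing hardness results concern solution concepts. Existence of a stable matching with couples is NP-complete even under a common ranking of the applicants [Biró et al., 2011]. Csáji [2026] proves PPAD-completeness for a class of markets with couples in which a stable matching always exists. Aziz et al. [2026] prove PLS-hardness for relaxations of stability with siblings and initial enrollments. These results do not bound the running time of a heuristic that may give up.

PSPACE-completeness of the outcome of a particular algorithm is known for local search [Papadimitriou et al., 1990] and for the Lemke–Howson algorithm [Goldberg et al., 2013]. Theorem 2 is of this kind. Simulating circuits by stable matching goes back to Mayr and Subramanian [1992]. The additional step here is to use the insertion order as rewritable memory.

Theorem 1 uses a cyclic listing of all permutations in which each step moves the last symbol to the first or second position. Such listings exist by work of Jackson [1993]. Ruskey and Williams [2010] construct one explicitly, and Holroyd et al. [2012] obtain them from spanning trees. Lemma 2 is a variant of the spanning-tree construction, and our contribution is its realization by a small market. Theorem 3 resembles the exponential bound of Elizalde and Winkler [2009] for a different sorting process.

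## 3 Preliminaries

### 3.1 Model

A market has $n$ children, partitioned into families. The set $F^S$ contains the $k$ families with at least two children, and the remaining children are *only children*. Each daycare $d$ has a quota $Q_d$ and a strict priority order over the children. From a set $A$ of applicants it chooses the set $\mathrm{Ch}_d(A)$ of the $\min(|A|,Q_d)$ highest. The dummy daycare $d_0$ accepts everyone and stands for being unmatched.

A family $f$ with children $C_f$ lists its acceptable tuples of daycares, best first, with one coordinate per child. A *matching* gives each family a listed tuple or leaves it unmatched, subject to the quotas.

**Definition 1 (Availability and Stability).** A tuple is *available* to $f$ at a matching $\mu$ if, for each daycare $d\neq d_0$, the set $A$ of children that the tuple sends to $d$ satisfies
$$A\subseteq \mathrm{Ch}_d\big((\mu(d)\setminus C_f)\cup A\big).$$
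The matching is *stable* if no family prefers an available tuple to its assignment.

### 3.2 The Algorithms

We follow the description and worked example of Sun et al. [2025]. Their restart rule is the one specified formally by Ashlagi et al. [2014].

A *pass* with an order $\pi$ of $F^S$ first runs deferred acceptance on the only children. It then inserts each $f\in F^S$ in the order $\pi$, as follows.

1. Family $f$ takes its best available tuple, or stays unmatched if there is none. If this displaces a child of some $g\in F^S$, the pass stops at once.
2. Otherwise, the displaced only children resume deferred acceptance. The pass stops if they displace a child of some $g\in F^S$.
3. If $f$ now has a better available tuple, ESDA fails.

When the pass stops in step 1 or 2, we say that $f$ *evicts* the *victim* $g$. If $g=f$, ESDA fails. Otherwise $f$ is *promoted*, that is, moved to the position immediately before $g$. ESDA fails if the resulting order has been tried before, and starts a new pass if it has not.

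A pass that inserts every family without stopping or failing is *complete*. ESDA then *succeeds* and returns the current matching, which is stable [Sun et al., 2025, Theorem 2].

If several families are displaced at once, some rule must select the victim. Our results hold for any such rule. For membership in PSPACE, we assume that the choices in a pass are made deterministically, in polynomial time, from the instance and the current order.

SDA is the same procedure without step 3. That step never causes a failure in the markets we construct, so **Theorems 1–3 hold for SDA as well**. In particular, in a market with no only children, an insertion without an eviction moves nobody else. A repeated order is then the only possible cause of failure.

### 3.3 Acyclic Evictions

**Lemma 1.** *Let $H$ be an acyclic digraph on $F^S$. Consider any sequence of promotions in which $H$ has an arc from each promoted family to its victim. The length of the sequence is at most the number of directed paths in $H$ with at least one arc, which is at most $2^k-k-1$. No order occurs twice in the sequence.*

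*Proof.* Let $J(f)$ count the promotions of $f$ in a finite such sequence. Once $f$ is ahead of $g$, it stays ahead until $g$ is promoted. Hence
$$J(f)\le\sum_{g:\,f\to g}\big(1+J(g)\big).$$
The number of paths starting at $f$ satisfies the same recurrence with equality, so induction from the sinks gives the first bound. A path in an acyclic digraph is determined by its vertex set, which gives the second. If an order occurred twice, repeating the promotions between the two occurrences would give arbitrarily long sequences. ∎

## 4 Markets in Which Every Order Is Tried

**Theorem 1.** *For every $k\ge3$ there are markets of both of the following kinds, with $|F^S|=k$, unit quotas, $O(k)$ daycares and lists of length at most $3k$:*

*(a) every family has three children, and all daycares have the same priority order;*

*(b) every family in $F^S$ has two children, there are $2k-2$ only children, and priorities depend on the daycare.*

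*In each market, ESDA succeeds from every initial order, and for every $j\in\{1,\dots,k!\}$ exactly one initial order leads to exactly $j$ passes. After one tuple is appended to one list, ESDA instead tries all $k!$ orders and then fails, whatever the initial order.*

In particular, a uniformly random initial order needs $(k!+1)/2$ passes on average. We first give a rule that runs through all orders, and then build markets that follow it.

### 4.1 A Successor Rule

Name the families $1,\dots,k$. Write an order as a word $x\,w\,y$, with first letter $x$, last letter $y$ and middle part $w=w_1\cdots w_{k-2}$.

**Definition 2 (Special Order).** The order $xwy$ is *special* if $k\notin\{x,y\}$ and $w_i=i$ for all $i<\min(x,y)$. Put
$$\mathrm{next}(xwy)=\begin{cases}xyw&\text{if $xwy$ is special,}\\ yxw&\text{otherwise.}\end{cases}$$

**Example 1.** For $k=3$ the special orders are $132$ and $231$, and the rule gives
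$$321\to132\to123\to312\to231\to213\to321.$$

**Lemma 2.** *The map $\mathrm{next}$ is a single cycle through all $k!$ orders.*

*Proof.* Let $R(xwy)=yxw$. The cycles of $R$ are the $(k-1)!$ circular arrangements of the letters. Let $\iota$ exchange the first and last letters of each special order and fix all other orders. Then $\mathrm{next}=R\circ\iota$. The map $\iota$ is the product of the disjoint transpositions
$$\{\,jwz,\ zwj\,\},\qquad 1\le j<z<k,\quad w=1\,2\cdots(j-1)\,w', \tag{1}$$
where $w'$ is any arrangement of $\{j+1,\dots,k\}\setminus\{z\}$.

Let $T$ be the multigraph on the cycles of $R$ with one edge for each transposition (1). Composing a permutation with a transposition whose points lie in different cycles merges those cycles. It therefore suffices to show that $T$ is a tree. Its number of edges is
$$\sum_{j=1}^{k-2}(k-j-1)\,(k-j-1)!=(k-1)!-1,$$
so we need only prove that it is connected.

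We show by induction on $j\le k-1$ that two circular arrangements with the same restriction to $\{j,\dots,k\}$ are connected in $T$. This is trivial for $j=1$.

Suppose it holds for some $j\le k-2$, and take two arrangements that agree on $\{j+1,\dots,k\}$. Write their restrictions to $\{j,\dots,k\}$ as words starting with $k$. These words differ only in the position of $j$. They are therefore linked by a sequence of swaps of $j$ with a neighbor $z\ne k$.

Each swap relates two circular words $zjw'$ and $jzw'$. These are the restrictions of the two ends of an edge (1). Arrangements with equal restrictions are connected by the induction hypothesis, so our two arrangements are connected too.

For $j=k-1$ all restrictions agree, and hence $T$ is connected. ∎

**Lemma 3.** *For $y<k$, the following test decides whether $xwy$ is special. For $i=1,\dots,y-1$ in turn, answer yes if $x=i$, and otherwise answer no if $w_i\ne i$. If no answer has been given, answer yes exactly when $x\neq k$. Whenever the test reaches round $i$, we have $x\ge i$.*

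*Proof.* If round $i$ is reached, $w$ begins with $1,\dots,i-1$, so $x\ge i$. If $x=i$, then $\min(x,y)=i$ and the order is special. If $x>i$ and $w_i\neq i$, it is not. If all rounds end without an answer, $w$ begins with $1,\dots,y-1$ and $x>y$. The only remaining condition is then $x\ne k$. ∎

### 4.2 Proof of Theorem 1

Let $\pi^*=(k-1,1,2,\dots,k-2,k)$. In both markets we show that the pass with order $\pi^*$ is complete, and that every other order $\pi$ is followed by $\mathrm{next}(\pi)$. Lemma 2 then gives the stated numbers of passes.

Each list of a family in $F^S$ consists of *slot tuples* for $t=1,\dots,k-1$, followed by a *tail*. The family in position $t<k$ will take slot $t$. The last family will use its tail to carry out the test of Lemma 3.

**Market (a).** Family $f$ has children $(\alpha_f,\beta_f,\gamma_f)$, and the common priority order is
$$\alpha_1,\dots,\alpha_k,\quad \beta_1,\dots,\beta_k,\quad \gamma_k,\dots,\gamma_1 .$$
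The daycares are $S_t,S'_t$ for $t\le k-1$, $X_i$ for $i\le k-2$, and $Y_i$ for $i\le k$. The tuple of $f$ for slot $t$ is $(W,S_t,S'_t)$, where $W=Y_f$ if $t=1$, $W=X_f$ if $t=f+1$, and $W=d_0$ otherwise.

The tail of a family $f<k$ is
$$\big[(S_1,X_i,Y_i),\ (S_2,X_i,d_0)\big]_{i=1,\dots,f-1},\quad (S_2,d_0,Y_k),\quad (S_1,d_0,d_0).$$
The tail of family $k$ is $\big[(S_1,X_i,d_0)\big]_{i=1,\dots,k-2}$.

Suppose $h$ holds slot $t$. A family $g>h$ is refused at $S_t$, and a family $g<h$ is refused at $S_t'$. By induction, the family in position $t<k$ takes slot $t$ and evicts nobody, and the last family $y$ reaches its tail.

At that moment, $Y_i$ is occupied exactly when $x=i$, and $X_i$ is occupied exactly when $w_i=i$. The occupants are $\alpha$-children, so $\beta_y$ and $\gamma_y$ are accepted at these daycares exactly when they are empty. The child $\alpha_y$ is accepted at $S_1$ and at $S_2$.

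If $y<k$, the $i$-th pair of tuples in the tail behaves as follows.

- If $x=i$, then $w_i\neq i$. Only the second tuple is available, and it evicts the second family.
- If $x\neq i$ and $w_i\ne i$, the first tuple is available, and it evicts the first family.
- If $w_i=i$, neither tuple is available.

The last two tuples evict the second family if $x\ne k$, and the first otherwise. By Lemma 3, the new order is $\mathrm{next}(\pi)$.

If $y=k$, the order is not special. Family $k$ evicts the first family unless every $X_i$ is occupied, which happens only for $\pi=\pi^*$. In that case family $k$ stays unmatched and the pass is complete.

**Market (b).** Family $f$ has children $(\alpha_f,\beta_f)$. We use the same daycares, except $S_1'$. For $i\le k-2$, an only child $\xi_i$ has the list $X_i,S'_{i+1}$. For $i\le k$, an only child $\eta_i$ has the list $Y_i,Y_{i-1}$, except that $\eta_1$ lists only $Y_1$.

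The priorities are as follows. Unmentioned children come last, and unspecified comparisons are arbitrary.

| Daycare | Priority order |
|---|---|
| $S_t$ | all $\beta$-children, then $\alpha_1,\dots,\alpha_k$, with $\alpha_{t-1}$ moved behind the other $\alpha$-children if $t\ge2$ |
| $S'_t$ | $\xi_{t-1},\ \beta_k,\dots,\beta_1$ |
| $X_i$ | $\beta_i$, all $\alpha$-children, $\xi_i$ |
| $Y_i$ | $\eta_{i+1}$ (if $i<k$), $\beta_i$, all $\alpha$-children, $\eta_i$ |

The tuple of $f$ for slot $t$ is $(S_1,Y_f)$ if $t=1$, $(S_t,X_f)$ if $t=f+1$, and $(S_t,S'_t)$ otherwise. The tail of $f<k$ is
$$\big[(Y_{i+1},S_2),\ (X_i,S_1)\big]_{i=1,\dots,f-1},\quad (Y_k,S_2),\quad (d_0,S_1).$$
The tail of family $k$ is $\big[(X_i,S_1)\big]_{i=1,\dots,k-2}$.

Deferred acceptance places each $\xi_i$ at $X_i$ and each $\eta_i$ at $Y_i$. The first family $x$ takes $(S_1,Y_x)$. Each $\eta_i$ with $2\le i\le x$ then moves to $Y_{i-1}$, and $\eta_1$ becomes unmatched. This closes slot 1: a family $g>x$ is refused at $S_1$, and a family $g<x$ is refused at $Y_g$.

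Inductively, the family $h$ in position $t$, for $2\le t<k$, takes slot $t$ and closes it:

- If $h=t-1$, then $\xi_{t-1}$ moves to the empty daycare $S'_t$, where it outranks everyone.
- Otherwise, family $t-1$ and all families $g>h$ are refused at $S_t$, and the remaining families are refused at $S_t'$.

No insertion changes an earlier slot, so step 3 causes no failure.

When the last family $y$ reaches its tail, $\alpha_y$ is accepted at $X_i$ exactly when $w_i\ne i$, and at $Y_i$ exactly when $x<i$. The child $\beta_y$ is accepted at $S_1$ and $S_2$. Taking a tail tuple evicts the first or second family in step 1, before any only child moves.

In round $i$ of the test we have $x\ge i$, so $(Y_{i+1},S_2)$ is available exactly when $x=i$. Thus the tail of $y<k$ carries out the test of Lemma 3. The case $y=k$ is the same as in market (a).

**The failing variant.** Append $(S_1,d_0,d_0)$ to the list of family $k$ in market (a), or $(d_0,S_1)$ in market (b). Then $\pi^*$ is also followed by $\mathrm{next}(\pi^*)$, so every run traverses the whole cycle. ∎

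## 5 Complexity of Successful Termination

Call a market *simple* if every family has exactly two children and lists at most three tuples, every quota is one, and all daycares have the same priority order. Siblings need not be consecutive in that order.

**Theorem 2.** *The following hold for simple markets, even if a stable matching is supplied with the input.*

*(a) Deciding whether ESDA succeeds from a given initial order is PSPACE-complete.*

*(b) For some constant $\delta>0$, it is PSPACE-hard to distinguish markets in which ESDA succeeds from every initial order from those in which it succeeds from at most a $2^{-n^{\delta}}$ fraction of the initial orders.*

*(c) Deciding whether a given family receives its first choice in the matching returned from a given initial order is PSPACE-hard, even if ESDA succeeds from every initial order.*

We store each bit of a computation in the relative order of two families. Other families act as gates and decide which bit to flip. The proof does not need to track the positions of the gates, because Lemma 1 controls all promotions between two flips.

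### 5.1 The Construction

**Definition 3 (Switching System).** A *switching system* on $N\ge2$ bits is a Boolean circuit computing a map $\mathrm{sw}:\{0,1\}^N\to\{1,\dots,N,\mathrm{halt}\}$. In state $x$, the system halts if $\mathrm{sw}(x)=\mathrm{halt}$, and otherwise flips bit $\mathrm{sw}(x)$.

For $i\le N$ and $b\in\{0,1\}$, let $E_i^b(x)$ be true if $\mathrm{sw}$ takes the value $i$ at the state obtained from $x$ by setting $x_i=b$. This function does not depend on $x_i$. By De Morgan's laws, it has a polynomial-size circuit of binary AND and OR gates over the literals $[x_j=c]$ with $j\ne i$. Constants can be formed from two opposite literals.

**The network.** We combine separate copies of these $2N$ circuits into one network. For each $j$, there is an input wire $t_j$ that is always true, and there are input wires $\ell_j^c$ with value $[x_j=c]$ for $c\in\{0,1\}$.

A COPY gate, which has one input and two outputs, splits $t_j$ into $t_j^0$ and $t_j^1$. The literal $[x_j=c]$ is supplied by an AND gate with first input $t_j^c$ and second input $\ell_j^c$. We call this gate a *guard*. Further COPY gates ensure that each wire feeds at most one gate input.

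The function $E_i^b$ appears on a gate output $e_i^b$ that feeds no gate. By construction,
$$\text{the network has no directed path from $\ell_i^b$ to $e_i^b$.} \tag{2}$$

**The market.** Each wire is a daycare with one seat, and there is one further such daycare $t_i'$ for each bit. Each gate is a family, and each bit $i$ has two families $p_i^0,p_i^1$.

| Family | List |
|---|---|
| AND gate with inputs $w,w'$ and output $o$ | $(w,d_0),\ (w',d_0),\ (o,d_0)$ |
| OR gate with inputs $w,w'$ and output $o$ | $(w,w'),\ (o,d_0)$ |
| COPY gate with input $w$ and outputs $o,o'$ | $(w,d_0),\ (o,o')$ |
| $p_i^b$ | $(t_i,t_i'),\ (\ell_i^b,e_i^b),\ (t_i',d_0)$ |

The common priority order has three blocks, from highest to lowest:

1. the first children of the bit families, with $p_i^0$ above $p_i^1$;
2. the children of the gates, in a topological order of the network;
3. the second children of the bit families, with $p_i^1$ above $p_i^0$.

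This market is simple.

Given an order $\pi$, call the earlier of $p_i^0,p_i^1$ the *leader* of bit $i$, and the later one the *follower*. The *state* $x=x(\pi)$ is defined by letting $p_i^{x_i}$ be the follower.

The *writer* of a wire is the gate that outputs it, or the leader for $t_i$, or $p_i^b$ for $\ell_i^b$. Its *reader*, if any, is the gate that it feeds, or $p_i^b$ for $e_i^b$. At each wire, the writer's child outranks the reader's child.

### 5.2 Correctness of the Simulation

**Lemma 4.** *Consider a pass whose order has state $x$.*

*(i) A writer takes its wire only if the wire is true at $x$.*

*(ii) Every eviction is of one of two kinds. In a* wire eviction, *a writer evicts the reader of its wire, and the promotion preserves the state. In a* flip, *the follower of bit $\mathrm{sw}(x)$ evicts its leader, and the promotion changes exactly that bit.*

*(iii) There is an acyclic digraph $H_x$, depending only on $x$, that contains an arc for every possible wire eviction.*

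*(iv) If the pass is complete, then $\mathrm{sw}(x)=\mathrm{halt}$.*

*Proof.* A leader always takes $(t_i,t_i')$. Its follower is then refused that tuple, because their first and second children are ranked in opposite orders. The follower takes $(\ell_i^{x_i},e_i^{x_i})$ unless $e_i^{x_i}$ is held by its writer. In that case it takes $(t_i',d_0)$ and evicts the leader.

A gate is refused at an input exactly when the writer holds that input. Its last tuple is always available.

(i) We have just verified this for the input wires. An AND gate reaches its last tuple only if both inputs are held by their writers. An OR or COPY gate does so only if some input is held by its writer. The claim follows by induction along the pass.

(ii) The description above shows that an eviction is either of a reader by its writer, or of a leader by its follower. In the second case, $e_i^{x_i}$ is true by (i), so $\mathrm{sw}(x)=i$. The promotion reverses pair $i$ and no other pair.

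In the first case, promoting a gate or a leader clearly preserves the state. A follower can evict only the guard that holds $\ell_i^{x_i}$. That guard was refused at $t_i^{x_i}$. Hence the COPY gate had earlier been refused at $t_i$, and the leader had been inserted before that. So the leader precedes the guard. The follower is placed immediately before the guard and stays behind the leader.

(iii) Let $H_x$ have an arc from the writer to the reader of every true wire, except for the wires $e_i^{1-x_i}$. These can be omitted because their readers are leaders, which never take them.

Arcs between gates follow the topological order, and leaders have no incoming arcs. The follower of bit $i$ has an incoming arc only if $\mathrm{sw}(x)=i$, which holds for at most one $i$. A cycle would thus consist of this one follower and some gates. It would give a path from $\ell_i^{x_i}$ to $e_i^{x_i}$, contradicting (2).

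(iv) At the end of a complete pass, every follower holds its second tuple. So every true input wire is held by its writer.

We extend this to all true wires in topological order. If a gate's output is true, each tuple before its last contains a true input, whose only seat is held by its writer. The gate therefore holds its last tuple.

If $\mathrm{sw}(x)=i$, the true wire $e_i^{x_i}$ would be held by both its writer and the follower, which is impossible. ∎

**Lemma 5.** *ESDA succeeds from $\pi$ if and only if the switching system halts from $x(\pi)$. In that case, the state of the final order is the halting state reached by the system.*

*Proof.* Divide the run into phases at the flips. By Lemma 4(ii), the states of successive phases follow the trajectory of the system. If the system never halts, Lemma 4(iv) rules out success.

Suppose it halts. The states on its trajectory are distinct, so different phases use different orders. By Lemmas 1 and 4(iii), each phase is finite and repeats no order. There are no only children, so ESDA cannot fail in any other way. It therefore succeeds, and by Lemma 4(iv) it does so in the halting state. ∎

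### 5.3 Proof of Theorem 2

**Membership.** Simulate up to $k!$ passes, storing only the current order and a counter. If an order repeats, the simulation cycles and never completes a pass. So ESDA succeeds exactly when the simulation completes a pass. This uses polynomial space.

**Hardness.** Fix a deterministic polynomial-space machine deciding a PSPACE-complete language, and fix an input. Encode configurations by $s$ bits, where $s\ge2$ is polynomial in the input length and at least that length. A polynomial-size circuit computes the next configuration $\nu(c)$.

We may assume that the computation from the initial configuration $c_{\rm in}$ ends in one of two fixed points, $c_{\rm acc}$ or $c_{\rm rej}$, whose first bits are 1 and 0 respectively. On triples of $s$-bit strings, define
$$\Phi(\tau,c,h)=\begin{cases}(\tau+1,\nu(c),h)&\text{if }\tau<2^s-1,\\ (0,c_{\rm in},1^s)&\text{otherwise.}\end{cases}$$
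Call a triple *final* if $c=c_{\rm acc}$ and $h=1^s$.

Every orbit of $\Phi$ eventually resets and then runs the true computation to its end. If the machine accepts, every orbit therefore meets a final triple. If it rejects, no orbit starting with $h\ne1^s$ does.

The switching system has states $(r,u,v)$, where $r$ is a bit and $u,v$ are triples.

- If $r=0$, it halts when $u$ is final. Otherwise it flips the first bit in which $v$ differs from $\Phi(u)$, or flips $r$ if there is none.
- If $r=1$, it flips the first bit in which $u$ differs from $v$, or flips $r$ if there is none.

This system follows the orbit of $u$ if it starts with $r=0$, and the orbit of $v$ otherwise. If the machine accepts, it halts from every state. If the machine rejects, it halts from at most a $2^{-s}$ fraction of the states, and not from the all-zero state.

Part (a) follows from Lemma 5 by choosing an initial order with the all-zero state. Part (b) follows because a uniformly random order has a uniformly random state, and $n\le s^{O(1)}$.

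For part (c), declare triples with $c=c_{\rm rej}$ and $h=1^s$ final as well. ESDA then succeeds from every order. From the all-zero state, it ends with the true outcome of the computation stored in $u$. Let $i$ be the first bit of that configuration. Family $p_i^0$ receives its first choice exactly when it is the leader, that is, when the machine accepts.

**The supplied stable matching.** Take a state with $r=0$ and $u$ final. Insert the leaders for this state, then the followers, and then the gates in topological order. No follower evicts its leader, since no gate has been inserted yet. Every gate comes after the writers of its inputs, and the wires $e_i^{x_i}$ held by the followers are false. So there is no eviction, and this single pass produces a stable matching in polynomial time. ∎

## 6 Priorities That Keep Siblings Together

The common priority orders above separate siblings. Their families are *nesting* in the terminology of Sun et al. [2025], and their random model makes nesting rare. We now exclude it.

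**Definition 4 (Grouped Market).** A market is *grouped* if all daycares have the same priority order and the children of each family are consecutive in it. This order then ranks the families, with rank 1 the highest.

In a grouped market, letting the families choose in order of rank gives a stable matching directly. ESDA, however, starts from a default order that need not follow the ranking.

**Theorem 3.** *(a) In every grouped market, ESDA succeeds within $2^k-k$ passes from every initial order.*

*(b) For every $k\ge1$ there is a grouped market with $k$ two-child families, no only children, unit quotas and lists of length at most four, with the following property. If the initial order begins with the family of rank $j$, then ESDA makes at least $2^{(j-1)/3}$ passes.*

In the market of part (b), a uniformly random initial order thus requires at least $2^{(\theta k-1)/3}$ passes with probability at least $1-\theta$, for each $\theta\in(0,1)$.

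### 6.1 The Upper Bound

*Proof of Theorem 3(a).* A child can displace only a child of lower priority. Hence inserting $f$ displaces only children of families ranked below $f$, and $f$ cannot evict itself. The tuples available to $f$ depend only on the assignments of higher-ranked families, so step 3 causes no failure.

Now apply Lemma 1, with an arc from each family of $F^S$ to every lower-ranked one. No order repeats, and there are at most $2^k-k-1$ promotions. ∎

### 6.2 The Lower Bound

Take the first $k$ families of the sequence $c_0,a_1,b_1,c_1,a_2,b_2,c_2,\dots$, ranked in this order. Within each family, the first child has higher priority. The lists are
$$\begin{aligned}
c_0&:\ (z_1,u_1),\\
a_i&:\ (d_0,u_i),\ (y_i,d_0),\\
b_i&:\ (x_i,y_i),\ (x_i,v_i),\\
c_i&:\ (d_0,x_i),\ (d_0,z_i),\ (d_0,v_i),\ (z_{i+1},u_{i+1}).
\end{aligned}$$
Each daycare other than $d_0$ is requested by at most two children, and each family's last tuple is always available.

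Let $B_i=\{c_0,a_1,b_1,\dots,c_i\}$. Call a set of families *sorted* if its members appear in order of rank, not necessarily consecutively. We use two facts.

**(F1)** Family $a_i$ can evict only $b_i$, family $b_i$ only $c_i$, and family $c_i$ only $a_{i+1}$ or $c_{i+1}$. Families $a_i$ and $c_i$ evict only by taking their last tuples.

**(F2)** A family takes its last tuple only if the set consisting of it and all higher-ranked families is sorted.

Fact (F1) can be read from the lists. For (F2), families $a_i,b_i,c_i$ reach their last tuples only after being refused at $u_i,y_i,v_i$ respectively. In each case, the family ranked just above has already taken its own last tuple, and induction applies.

The next lemma says that moving $B_i$ forward forces $B_{i-1}$ to move forward twice.

**Lemma 6.** *Suppose that, at some point of a run, a family $g\notin B_i$ precedes all of $B_i$. Then at least $2^{i+1}-1$ further promotions are needed before $B_i$ is sorted and entirely ahead of $g$.*

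*Proof.* Consider the first promotion that puts a member of $B_i$ ahead of $g$. Its victim is $g$ or precedes $g$, so it lies outside $B_i$. By (F1), the promoted family is $c_i$, which now precedes the rest of $B_i$. This proves the case $i=0$.

Let $i\ge1$, and consider the period from this moment until $B_i$ is first sorted. By (F1) and (F2), $c_i$ is not promoted during this period. Put $A=B_{i-1}\cup\{a_i\}$. By (F1), a member of $A$ can have a victim outside $A$ in only two ways: $a_i$ evicts $b_i$, or $c_{i-1}$ evicts $c_i$.

*Step 1.* Consider the first promotion in the period that puts a member of $A$ ahead of $c_i$. Its victim is $c_i$ or precedes $c_i$, so it lies outside $A$.

Suppose that $a_i$ evicts $b_i$. Then $b_i$ precedes $c_i$, which precedes all of $A$. In that pass, $b_i$ took $x_i$ and $c_i$ took $z_i$. But $a_i$ reaches its last tuple only after $c_{i-1}$ has taken $(z_i,u_i)$. That would have evicted $c_i$ and stopped the pass, a contradiction.

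So $c_{i-1}$ evicts $c_i$ from $z_i$. Since $c_i$ had been refused at $x_i$, family $b_i$ precedes it. Family $c_{i-1}$ lands immediately before $c_i$, so $b_i$ still precedes all of $A$.

*Step 2.* Consider the next promotion that puts a member of $A$ ahead of $b_i$. Its victim is $b_i$ or precedes $b_i$, and $c_i$ is still behind $b_i$. Hence $a_i$ evicts $b_i$.

By (F2), $B_{i-1}$ is sorted in that pass. Its last member $c_{i-1}$ is still ahead of $c_i$. At the start of the period, $c_i$ preceded all of $B_{i-1}$. The induction hypothesis with $g=c_i$ shows that at least $2^i-1$ promotions of the period came before this one.

*Step 3.* Family $a_i$ now precedes all of $B_{i-1}$. At the end of the period, $B_{i-1}$ is sorted and ahead of $a_i$. The induction hypothesis with $g=a_i$ gives at least $2^i-1$ more promotions.

Together with the initial promotion of $c_i$, the total is at least $1+2(2^i-1)=2^{i+1}-1$. ∎

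*Proof of Theorem 3(b).* By part (a), the run ends with a complete pass. Every family is matched in that pass, and we claim that each holds its last tuple. This holds for $c_0$. If it holds for all families ranked above $f$, then every earlier tuple of $f$ contains a seat held by one of them, so it holds for $f$. By (F2), the final order is sorted.

The case $j=1$ is trivial. For $j\ge2$, put $i=\lfloor (j-2)/3\rfloor$. Since $|B_i|=3i+1<j$, the first family of the initial order lies outside $B_i$. Lemma 6 gives at least $2^{i+1}\ge2^{(j-1)/3}$ passes. ∎

### 6.3 Comparison with the Random Daycare Market

In the Mallows model with dispersion $\phi$, an order has probability proportional to $\phi^{\mathrm{inv}}$, where $\mathrm{inv}$ counts its inversions relative to a reference order. We use two standard facts; see Hoffman et al. [2024, Sections 2 and 4].

- The restriction of a Mallows order to consecutive elements of the reference order is again Mallows with dispersion $\phi$.
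- The number of inversions is a sum of $n$ truncated geometric variables, and has mean at most $n\phi/(1-\phi)$.

**Corollary 1.** *In the market of Theorem 3(b), draw each daycare's priority order from the Mallows model centered at the common order. With probability $1-O(k\phi^2)$, the bound of Theorem 3(b) holds for all initial orders. This probability tends to one when $\phi=O(\log n/n)$.*

*Proof.* Only one comparison matters at each of the $O(k)$ contested daycares. The lower-ranked family always applies there with its second child, so the two applicants are at distance between 2 and 7 in the reference order. Reversing them requires at least two inversions within an interval of at most eight children. This has probability at most $8!\,\phi^2$. A union bound completes the proof. ∎

Random preferences behave very differently. The random market of Sun et al. [2025] has $m=\Omega(n)$ daycares and families of size at most $K$. Each child independently draws at most $L$ distinct daycares, using weights whose ratios are at most $\sigma$, and family tuples are formed from these draws. Here $K,L,\sigma$ are constants. Independently of the preferences, priorities are Mallows with $\phi=O(\log n/n)$. The reference order splits each family with probability at most $n^{-1-\varepsilon}$, for a constant $\varepsilon>0$.

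**Proposition 1.** *In this random market, let $P$ be the largest number of passes over all initial orders. There is an event $G$ of probability $1-o(1)$ such that $\mathbb E[P\cdot\mathbf 1_G]=O(n)$.*

*Proof.* A given child draws a given daycare with probability at most $p=L\sigma/(m-L)=O(1/m)$. Let $G$ be the event that no family is split and no daycare reverses two children who both drew it. Then
$$\Pr[\text{not }G]\le n^{-\varepsilon}+mp^2\,\frac{n\phi}{1-\phi}=o(1).$$
On $G$, every comparison made by ESDA agrees with a grouped market.

Call a sequence of families a *chain* if each is ranked below the previous one and has drawn a daycare in common with it. For $f,g\in F^S$, let $H$ have an arc $f\to g$ if some chain leads from $f$ to $g$ with only children as its interior members. This digraph is acyclic, and on $G$ it contains every possible eviction. Distinct paths of $H$ expand into distinct chains. By Lemma 1, $P-1$ is therefore at most the number of chains, on $G$.

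Fix the reference order, ranking any split family by its highest child. Exposing the draws one family at a time shows that a given set of $\ell+1$ families forms a chain with probability at most $(K^2Lp)^\ell$. The expected number of chains with at least two members is thus at most
$$\sum_{\ell\ge1}\binom n{\ell+1}(K^2Lp)^\ell\le n\,e^{K^2Lpn}=O(n).\qquad∎$$

## 7 Conclusion

The worst-case number of orders tried by SDA and ESDA is exactly $k!$, and predicting their success is PSPACE-complete. Identical priorities do not remove either difficulty: the first persists for three-child families and the second for two-child families. Keeping siblings together in the common order guarantees success and lowers the worst case to $2^{\Theta(k)}$. Similar priorities alone therefore cannot account for the speed observed in experiments.

Our results concern the published restart rule. In grouped markets they suggest starting from the priority ranking, which removes all restarts. In general, Theorem 1 shows that no choice of initial order avoids the factorial worst case.

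Two questions remain open. We do not know whether two-child families can force all $k!$ orders under identical priorities. We also do not know the exact exponential growth rate for grouped markets, which lies between $2^{1/3}$ and $2$.
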